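# A Short Proof of the Consistency of Regression Tree and Random Forest Imputation in Surveys

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dagdoug, Goga and Haziza showed that imputation by Breiman's random forests gives a mean square consistent estimator of a finite population mean, under an additive model with a diverging number of predictors. Their result rests on the prediction theory of Klusowski and Tian. We give a direct proof in two short steps, using nothing deeper than Hoeffding's lemma. The first step compares a whole level of a tree with a single stump. The second passes from the training respondents to the nonrespondents through one exponential moment. The proof yields a finite-sample bound, holds for any number of trees, and saves two logarithmic factors in the condition on the depth. We also show that the sparsity condition is sharp in its dependence on the depth, which corrects the condition stated for a single tree.

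*Key words:* CART; Imputation; Item nonresponse; Mean square consistency; Random forest.

## 1 Introduction

Regression trees (Breiman et al., 1984) and random forests (Breiman, 2001) are attractive imputation methods because they require no parametric model and accept many predictors. They are hard to analyze because the same responses determine both the partition and the predictions. For additive models, Scornet et al. (2015) proved consistency of the predictions in fixed dimension, and Klusowski and Tian (2024) did so in high dimension. Elementary proofs exist for honest trees, which use separate data for the two tasks (Bladt and Lemvig, 2026).

In a survey, the trees are fitted on the respondents and evaluated on the nonrespondents, and the two groups generally have different covariate distributions. Dagdoug, Goga and Haziza (2025), hereafter DGH, showed that the imputed estimator of a population mean is nevertheless mean square consistent. Their main theorem, Result 4.2, covers Breiman's forests, and their Result 3.1 is its counterpart for one tree.

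The existing route to these results has three stages.

1. Klusowski and Tian (2024) bound the impurity gain of each node from below, by averaging over a suitable distribution on splits. They combine the nodes by Jensen's inequality and solve a quadratic recursion for the training error. A further step handles the random choice of predictors. Cattaneo et al. (2024) follow the same plan for oblique trees.
2. Empirical process theory turns the training error into a prediction error for i.i.d. data.
3. DGH transfer the consistency of a predictor fitted on the population to one fitted on the respondents.

We replace the first stage by the expansion of one square (Proposition 3.1). No impurity gain is computed, and the random choice of predictors is absorbed in the same line. We replace the other two stages by one exponential moment, computed with the covariates and the sample held fixed (Proposition 3.2). No empirical process theorem, population-level predictor or infinite forest is needed.

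The tools are classical. The first step follows the analysis of the algorithm of Frank and Wolfe (1956), with the step sizes used in Jaggi (2013); see also Jones (1992) and Barron et al. (2008). Tree growth was related to boosting by Kearns and Mansour (1999) and to greedy approximation by Cattaneo et al. (2024). Our weighting of stumps by the derivatives of the regression function is used node by node by Zhang and Ma (2026). The second step combines the exponential argument for finite classes (Barron, 1991) with counting on a shadow sample (Vapnik and Chervonenkis, 1971; Catoni, 2007). The final error decomposition is that of DGH. To our knowledge, what is new is the use of one randomly masked stump for an entire level, and the random ordering that treats subsampling and nonresponse together.

One statement of DGH needs a correction. For a single tree of depth $K$, their manuscript assumes $\|m\|_{TV}/K\to0$, whereas their forest condition specializes to $\|m\|_{TV}/\sqrt K\to0$. We prove the result with the square root and show that it is false without it. Their separate results on uniform forests and variance estimation are not considered here.

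Section 2 gives the assumptions. Section 3 treats one tree and Section 4 treats forests. Section 5 concerns sharpness, and Section 6 concludes. The proofs are in the Appendix, where Sections A.1 to A.3 form the complete proof of the main theorem.

## 2 The setup

Each unit $k$ of a population $U=\{1,\dots,N\}$ has predictors $\mathbf x_k\in[0,1]^p$, a survey value $y_k$ and a response indicator $r_k$. The triples $(\mathbf x_k,y_k,r_k)$ are i.i.d., and $y_k$ and $r_k$ are independent given $\mathbf x_k$ (missing at random). Write
$$
m(\mathbf x_k):=\mathbb E[y_k\mid\mathbf x_k],\qquad \epsilon_k:=y_k-m(\mathbf x_k),\qquad \rho_k:=\mathbb P(r_k=1\mid \mathbf x_k).
$$

A sample $S$ is drawn by a non-informative design: given $\boldsymbol X=(\mathbf x_k)_{k\in U}$, it is independent of $(y_k,r_k)_{k\in U}$. The inclusion probabilities $\pi_k$ and $\pi_{k\ell}$ may depend on $\boldsymbol X$. This is the framework of DGH, in the form spelled out by Dagdoug and Haziza (2026). The sample divides into the respondents $S_r$, of size $n_r$, and the nonrespondents $S_m$. By *the data* we mean $S$ together with all the triples.

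Given a predictor $\widehat m$, the mean $\mu:=N^{-1}\sum_{k\in U}y_k$ is estimated by
$$
\widehat\mu_{\widehat m}:=\frac1N\Big(\sum_{k\in S_r}\frac{y_k}{\pi_k}+\sum_{k\in S_m}\frac{\widehat m(\mathbf x_k)}{\pi_k}\Big).\tag{1}
$$
We set $\mathrm{MSE}(\widehat\mu):=\mathbb E[(\widehat\mu-\mu)^2]$, averaging over every source of randomness. All quantities may depend on an index $v$, which we usually omit. Limits are taken as $v\to\infty$, with $N\to\infty$.

**(H1)** There is a constant $\lambda>0$ such that $\pi_k\geqslant\lambda$ for all $k$, and $\Delta:=\mathbb E\max_{k\ne\ell}|\pi_{k\ell}-\pi_k\pi_\ell|\to0$.

**(H2)** The $y_k$ are bounded uniformly in $v$, and $m(\mathbf x)=\sum_{j=1}^p\phi_j(x_j)$ with each $\phi_j$ continuously differentiable on $[0,1]$.

**(H3)** $\lim_{\delta\downarrow0}\limsup_{v\to\infty}\mathbb P(\rho_1<\delta)=0$.

Assumption (H1) is weaker than the design assumption of DGH. Assumption (H2) follows from their uniformly bounded additive regression functions and compactly supported errors. Rescaling $y$ does not change the splits of a tree, so we normalize to $|y_k|\leqslant1/2$ when stating and proving upper bounds. Sparsity is measured by
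$$
\|m\|_{TV}:=\sum_{j=1}^p\int_0^1|\phi_j'(z)|\,dz .
$$

**Remark 2.1.** Assumption (H3) expresses the positivity condition $\rho_k>0$, which DGH state without reference to $v$. The two are equivalent when the law of $\rho_1$ does not depend on $v$, so no positive lower bound is imposed.

It also holds when $\mathbf x_1$ consists of the first $p$ terms of a fixed infinite sequence of predictors, given which the response probability is $\rho^*>0$. Indeed, $\rho_1=\mathbb E[\rho^*\mid\mathbf x_1]$, and Markov's inequality gives $\mathbb P(\rho_1<\delta)\leqslant\mathbb P(\rho^*<\sqrt\delta)+\sqrt\delta$.

If the response mechanism may change freely with $v$, some uniformity is unavoidable. With $\rho_k=N^{-2}$, there are no respondents with probability tending to one.

## 3 Regression tree imputation

We describe the ordinary tree and the trees of a forest together. Fix a depth $K\geqslant1$, a subsample size $a\in\{2,\dots,N\}$ and a number $p_0\in\{1,\dots,p\}$.

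**Step 1.** Draw a training set $T\subseteq S_r$ of size $\min(a,n_r)$, uniformly without replacement. Start from the single node $[0,1]^p$.

**Step 2.** Repeat the following $K$ times. In each current node, draw a fresh uniform subset of $p_0$ predictors. A cut $\{x_j<z\}$ is *admissible* if $j$ was drawn and $z$ is midway between two consecutive distinct training values of $x_j$ in the node. Perform an admissible cut that minimizes the total residual sum of squares about the means of the two children. If there is none, pass the node unchanged to the next level.

**Step 3.** Let $\widehat m_{tree}(\mathbf x)$ be the mean of the training responses in the final node containing $\mathbf x$. If $T$ is empty, set $\widehat m_{tree}=0$.

Ties are broken by any fixed or independently randomized rule. Step 2 uses the standard CART criterion, in which the mean squared errors of the children are weighted by their sizes. We read the criterion displayed by DGH in this sense.

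Define the excess training error of a function $f$ by
$$
R(f):=\sum_{k\in T}\Big[\{y_k-f(\mathbf x_k)\}^2-\{y_k-m(\mathbf x_k)\}^2\Big].
$$

**Proposition 3.1.** *Under (H2), conditionally on the data and on $T$,*
$$
\mathbb E\,R(\widehat m_{tree})\leqslant a\,\frac{p\,\|m\|_{TV}^2}{p_0K}.
$$

A bound of this order is due to Klusowski and Tian (2024), and only the proof is new. The next proposition converts it into a bound for the imputed values.

**Proposition 3.2.** *Under (H2),*
$$
\mathbb E\Big[\frac1N\sum_{k\in S_m}\rho_k\{\widehat m_{tree}(\mathbf x_k)-m(\mathbf x_k)\}^2\Big]\leqslant\frac{3\,\mathbb E\,R(\widehat m_{tree})+15\cdot2^K\log(ap)}{a}.\tag{2}
$$

The ordinary CART tree uses all respondents and all predictors, which is the case $a=N$, $p_0=p$. Let $\widehat\mu_{tree}$ be the corresponding estimator (1).

**Result 3.1.** *Assume (H1)–(H3). If*
$$
\frac{\|m\|_{TV}}{\sqrt K}\to0\qquad\text{and}\qquad\frac{2^K\log(Np)}{N}\to0,
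$$
*then $\mathrm{MSE}(\widehat\mu_{tree})\to0$.*

DGH require $2^K\log^2(n_r)\log(n_rp)/n_r\to0$. Their ratio dominates ours whenever $n_r\geqslant3$, since $n_r\leqslant N$ and $t\mapsto\log(tp)/t$ decreases on $[3,\infty)$.

## 4 Random forest imputation

Breiman's forest $\widehat m_{rf}^{(B)}$ is the average of $B$ trees, each built from the same data by Steps 1 to 3. Let $\widehat\mu_{rf}^{(B)}$ be the corresponding estimator (1).

**Result 4.1.** *Assume (H1) and (H2). For every $B\geqslant1$ and $\delta>0$,*
$$
\mathrm{MSE}\big(\widehat\mu_{rf}^{(B)}\big)\leqslant\frac3{\lambda^2}\left\{\frac3\delta\left(\frac{p\,\|m\|_{TV}^2}{p_0K}+\frac{5\cdot2^K\log(ap)}a\right)+\mathbb P(\rho_1<\delta)+\frac1N+\Delta\right\}.\tag{3}
$$

The main theorem follows by taking limits.

**Result 4.2.** *Assume (H1)–(H3). If*
$$
\frac{\sqrt p\,\|m\|_{TV}}{\sqrt{p_0K}}\to0\qquad\text{and}\qquad\frac{2^K\log(ap)}a\to0,\tag{4}
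$$
*then $\mathrm{MSE}\big(\widehat\mu_{rf}^{(B)}\big)\to0$ for every sequence $B=B_v\geqslant1$.*

This contains Result 4.2 of DGH. The first condition in (4) is their condition (b). The second is their condition (c) without its factor $\log^2(a)$. Their assumptions $K\to\infty$ and $B\to\infty$ are not used. The subsample size may also depend on $n_r$; see Remark A.1.

## 5 Choice of the depth

Results 3.1 and 4.2 require a depth that is large compared with $\|m\|_{TV}^2$. A depth proportional to $\|m\|_{TV}^2$ can fail, even without noise.

**Proposition 5.1.** *There is a sequence of additive models with $0\leqslant m\leqslant1$, $\epsilon_k=0$ and $\rho_k\geqslant1/3$ for which the following holds. Under simple random sampling of $N/2$ units without replacement,*
$$
K\to\infty,\qquad\|m\|_{TV}=16\sqrt K,\qquad\frac{2^K\log^2(n_r)\log(n_rp)}{n_r}\to0\quad\text{a.s.},
$$
*and yet $\mathrm{MSE}(\widehat\mu_{tree})\to1/100$.*

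Here $\|m\|_{TV}/K\to0$, so the square root missing from Result 3.1 of DGH, presumably through a misprint, is necessary. In the example, the relevant predictor acts through a rapid oscillation. The tree prefers to spend all $K$ levels on other predictors, each of which identifies a small group of units.

## 6 Final remarks

The two steps of the proof use different parts of the problem. Proposition 3.1 uses additivity and the CART criterion, and holds for any data set. Proposition 3.2 uses neither: its proof applies to any tree of depth $K$ that is built from the subsample and has values in $[-1/2,1/2]$. A training error bound for another splitting rule therefore gives a bound for the corresponding imputed estimator.

The bound (3) does not give a root-$n$ rate and does not justify normal confidence intervals. For inference based on a debiased estimator, see Dagdoug and Haziza (2026).

## References

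Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, pages 561–576. Kluwer.

Barron, A. R., Cohen, A., Dahmen, W., and DeVore, R. A. (2008). Approximation and learning by greedy algorithms. *The Annals of Statistics*, 36(1):64–94.

Bladt, M. and Lemvig, R. F. (2026). Consistency of honest decision trees and random forests. arXiv:2601.14991.

Breiman, L. (2001). Random forests. *Machine Learning*, 45(1):5–32.

Breiman, L., Friedman, J., Olshen, R., and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. Institute of Mathematical Statistics. arXiv:0712.0248.

Cattaneo, M. D., Chandak, R., and Klusowski, J. M. (2024). Convergence rates of oblique regression trees for flexible function libraries. *The Annals of Statistics*, 52(2). arXiv:2210.14429.

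Dagdoug, M., Goga, C., and Haziza, D. (2025). Statistical inference in the presence of imputed survey data through regression trees and random forests. Statement numbers and conditions quoted here refer to the manuscript version.

Dagdoug, M. and Haziza, D. (2026). A debiased machine learning single-imputation framework for item nonresponse in surveys. arXiv:2611.01485.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. In *Proceedings of the 30th International Conference on Machine Learning*, pages 427–435.

Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *The Annals of Statistics*, 20(1):608–613.

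Kearns, M. and Mansour, Y. (1999). On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58(1):109–128.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association*, 119(545). arXiv:2104.13881.

Scornet, E., Biau, G., and Vert, J.-P. (2015). Consistency of random forests. *The Annals of Statistics*, 43(4):1716–1741.

Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2):264–280.

Zhang, L. and Ma, W. (2026). Covariance-driven regression trees: reducing overfitting in CART. arXiv:2601.07281.

## A Appendix

We use Hoeffding's lemma (Hoeffding, 1963): *if $\epsilon$ has mean zero and lies in an interval of length one, then $\mathbb E\,e^{s\epsilon}\leqslant e^{s^2/8}$ for every real $s$.*

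### A.1 Proof of Proposition 3.1

Fix the data and $T$. Put $V:=\|m\|_{TV}$ and $q:=p_0/p$. Identify each function with the vector of its values on $T$, with the Euclidean inner product. Let $f_d$ be the fitted tree after $d$ levels, and let $R_d:=R(f_d)$.

Condition on the first $d$ levels and put $e:=y-f_d$. The residuals sum to zero in each node, so $e$ is orthogonal to $f_d$ and to the constants. For the stumps $h_{j,z}(\mathbf x):=\mathbb 1_{x_j\geqslant z}-1/2$, we have
$$
m=\text{constant}+\sum_{j=1}^p\int_0^1\phi_j'(z)\,h_{j,z}\,dz .
$$
Choose $h$ among the $\pm h_{j,z}$ to maximize $\langle e,h\rangle$, which takes finitely many values. Then
$$
R_d=2\langle e,m\rangle-\|m-f_d\|^2\leqslant2V\langle e,h\rangle.\tag{5}
$$

Let $\chi$ equal one on the nodes in which the predictor of $h$ is drawn at the next level, and zero on the other nodes. Fix $\eta\geqslant0$. On the training points of each node, $f_d+\eta\chi h$ is either constant, or constant on each side of an admissible cut. Hence $f_{d+1}$ fits the responses at least as well. Since $\mathbb E\chi=q$ and $h^2=1/4$ at every point,
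$$
\mathbb E\|y-f_{d+1}\|^2\leqslant\mathbb E\|e-\eta\chi h\|^2\leqslant\|e\|^2-2\eta q\langle e,h\rangle+\frac{\eta^2qa}4 .
$$

Take $\eta=2V/\{q(d+2)\}$, subtract $\|y-m\|^2$, apply (5), and average over the first $d$ levels. This gives
$$
\mathbb ER_{d+1}\leqslant\frac d{d+2}\,\mathbb ER_d+\frac{aV^2}{q(d+2)^2}.
$$
Therefore $(d+1)(d+2)\,\mathbb ER_{d+1}\leqslant d(d+1)\,\mathbb ER_d+aV^2/q$. Summing over $d=0,\dots,K-1$ yields $\mathbb ER_K\leqslant aV^2/\{q(K+1)\}$. ∎

### A.2 Proof of Proposition 3.2

*A random ordering.* Order $U$ uniformly at random, independently of the data. Take for $T$ the first $a$ members of $S_r$, or all of them if there are fewer. This realizes Step 1. Let $W$ be the set of sampled units among the first $a$ units of $U$. Then $W\cap S_r\subseteq T$. Define
$$
Q(f):=\sum_{k\in W}\rho_k\{f(\mathbf x_k)-m(\mathbf x_k)\}^2 .
$$

Given the data, the position of a unit $k\in S_m$ is uniform and independent of the relative order of the other units. It is therefore independent of $T$ and of the tree, and $k\in W$ with probability $a/N$. Keeping only the nonrespondents in $Q$, we see that
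$$
\text{the left side of (2) is at most }\ \mathbb E\,Q(\widehat m_{tree})/a.\tag{6}
$$

*A finite class.* Let $\mathcal G$ be the σ-field generated by $\boldsymbol X$, $S$, the ordering, and the $r_k$ with $k\notin W$. Let $D$ consist of $W$ and the first $a$ members of $S_r\setminus W$, or all of them if there are fewer. The set $D$ is determined by $\mathcal G$, contains $T\cup W$, and has at most $2a$ elements.

Divide $[-1/2,1/2]$ into $a$ equal intervals. Consider all trees of depth $K$ with cuts $\{x_j<z\}$, $z\in\mathbb R$, and with leaf values among the midpoints of these intervals. An unsplit node is represented by a cut with $z<0$. Let $\mathcal F$ be the set of their restrictions to $D$, which is also determined by $\mathcal G$. Each of the $2^K-1$ cuts divides $D$ in one of at most $p(2a+1)\leqslant3ap$ ways, and each of the $2^K$ leaves has $a$ possible values. Hence $|\mathcal F|\leqslant(3a^2p)^{2^K}$.

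*One exponential moment.* Given $\mathcal G$, the variables $y_k$, $k\in U$, and $r_k$, $k\in W$, are mutually independent, with means $m(\mathbf x_k)$ and $\rho_k$. Fix $f\in\mathcal F$ and put $g_k:=f(\mathbf x_k)-m(\mathbf x_k)\in[-1,1]$, so that $R(f)=\sum_{k\in T}(g_k^2-2g_k\epsilon_k)$. Conditioning also on the response indicators $\boldsymbol r$ fixes $T$. Hoeffding's lemma and the inclusion $W\cap S_r\subseteq T$ then give
$$
\mathbb E\big[e^{-R(f)}\mid\mathcal G,\boldsymbol r\big]\leqslant\prod_{k\in T}e^{-g_k^2/2}\leqslant\prod_{k\in W}\Big(1-\frac{r_kg_k^2}3\Big),
$$
where we used $e^{-u/2}\leqslant1-u/3$ for $0\leqslant u\leqslant1$. Given $\mathcal G$, the last product has mean $\prod_{k\in W}(1-\rho_kg_k^2/3)\leqslant e^{-Q(f)/3}$. Thus $\mathbb E[e^{Q(f)/3-R(f)}\mid\mathcal G]\leqslant1$, and by Jensen's inequality,
$$
\mathbb E\max_{f\in\mathcal F}\Big\{\frac{Q(f)}3-R(f)\Big\}\leqslant\log\mathbb E\sum_{f\in\mathcal F}e^{Q(f)/3-R(f)}\leqslant2^K\log(3a^2p).\tag{7}
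$$

Rounding the leaf values of $\widehat m_{tree}$ to the nearest midpoint gives a member of $\mathcal F$. Each value moves by at most $1/(2a)$, so each term of $Q$ and $R$ changes by at most $1/a$. Both sums have at most $a$ terms. Therefore
$$
\frac{\mathbb E\,Q(\widehat m_{tree})}3-\mathbb E\,R(\widehat m_{tree})\leqslant2^K\log(3a^2p)+\frac43\leqslant5\cdot2^K\log(ap),
$$
using $4/3\leqslant2^K\log2$ and $6a^2p\leqslant(ap)^5$. Together with (6), this proves (2). ∎

### A.3 Proof of Results 3.1, 4.1 and 4.2

Write $\widehat\mu_{rf}^{(B)}-\mu=E_1-E_2+E_3$, where
$$
E_1:=\frac1N\sum_{k\in S}\frac{y_k}{\pi_k}-\mu,\qquad E_2:=\frac1N\sum_{k\in S_m}\frac{\epsilon_k}{\pi_k},\qquad E_3:=\frac1N\sum_{k\in S_m}\frac{\widehat m_{rf}^{(B)}(\mathbf x_k)-m(\mathbf x_k)}{\pi_k}.
$$
With $\pi_{kk}=\pi_k$, non-informativeness gives
$$
\mathbb EE_1^2=\frac1{N^2}\,\mathbb E\sum_{k,\ell\in U}(\pi_{k\ell}-\pi_k\pi_\ell)\frac{y_ky_\ell}{\pi_k\pi_\ell}\leqslant\frac1{4\lambda^2}\Big(\frac1N+\Delta\Big).
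$$
Given $(\boldsymbol X,S,\boldsymbol r)$, the $\epsilon_k$ are independent and centered, with variances at most $1/4$. Hence $\mathbb EE_2^2\leqslant1/(4\lambda^2N)$.

Now put $g_k:=\widehat m_{tree}(\mathbf x_k)-m(\mathbf x_k)$. Given the data, each tree of the forest has the law of $\widehat m_{tree}$. Apply the Cauchy–Schwarz inequality over units and over trees, and then use $g_k^2\leqslant1$:
$$
\lambda^2\,\mathbb EE_3^2\leqslant\mathbb E\Big[\frac1N\sum_{k\in S_m}g_k^2\Big]\leqslant\frac1\delta\,\mathbb E\Big[\frac1N\sum_{k\in S_m}\rho_kg_k^2\Big]+\mathbb P(\rho_1<\delta).
$$

Propositions 3.1 and 3.2 bound the last expectation. Since $(E_1-E_2+E_3)^2\leqslant3(E_1^2+E_2^2+E_3^2)$, we obtain (3). Letting $v\to\infty$ and then $\delta\downarrow0$ proves Result 4.2. Result 3.1 is the case $B=1$, $a=N$, $p_0=p$. ∎

**Remark A.1.** Result 4.2 also holds when the subsample size is a function $\widehat a\in\{2,\dots,N\}$ of $n_r$, with the second limit in (4) taken in probability.

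To see this, for each fixed $a$ let $M_a$ be the maximum in (7) minus $2^K\log(3a^2p)$. We showed that $\mathbb Ee^{M_a}\leqslant1$, so $\mathbb E(M_a^+)^2\leqslant2$. For every integer $a_0\geqslant1$, it follows that
$$
\mathbb E\max_{a>a_0}\frac{M_a^+}a\leqslant\Big(\sum_{a>a_0}\frac2{a^2}\Big)^{1/2}\leqslant\sqrt{2/a_0}.
$$

Proposition 3.1, inequality (6) and the rounding step hold conditionally on the data, and hence for $a=\widehat a$. The event $\{2^K\log(\widehat ap)/\widehat a\leqslant1/a_0\}$ implies $\widehat a>a_0$ and has probability tending to one. Off this event, the average in (2) is still at most one. The left side of (2) is therefore at most $15/a_0+3\sqrt{2/a_0}+o(1)$. As $a_0$ is arbitrary, it tends to zero, and the proof ends as above.

### A.4 Proof of Proposition 5.1

*The model.* Let $K=v^2$, $L=4v$ and $p=K+1$. For a generic unit, let $y$ be Bernoulli with parameter $1/2$. If $y=0$, set $J=0$. If $y=1$, let $J=0$ with probability $1/2$, and $J=j$ with probability $1/(2K)$ for each $j=1,\dots,K$. Independently of $(y,J)$, let $Z$ be the sum of two independent uniform variables on $\{0,\dots,L-1\}$. Define
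$$
x_j:=\mathbb 1_{J=j}\quad(1\leqslant j\leqslant K),\qquad x_p:=\frac{2Z+y}{4L},\qquad m(\mathbf x):=\sin^2(2\pi Lx_p).
$$
Then $y=m(\mathbf x)$ and $\|m\|_{TV}=4L=16\sqrt K$. The unit responds with probability $\{2-m(\mathbf x)\}/3$.

*The cuts.* Let $H$ be a proper subset of $\{1,\dots,K\}$, and work under the law of a respondent in the node $\{J\notin H\}$. Under this law, $w:=\mathbb P(y=1)$ lies in $(0,1/3]$, and $Z$ keeps its distribution and remains independent of $(y,J)$. A cut into $C$ and its complement reduces the variance of $y$ by
$$
G(C)=\frac{\mathrm{Cov}(y,\mathbb 1_C)^2}{\mathbb P(C)\,\mathbb P(C^c)}=\frac{w^2(1-w)^2\theta^2}{\mathbb P(C)\,\mathbb P(C^c)},\qquad\theta:=\big|\mathbb P(C\mid y=1)-\mathbb P(C\mid y=0)\big|.
$$

For $C=\{J=j\}$ with $j\in\{1,\dots,K\}\setminus H$, we have $\theta\geqslant1/(2K)=8/L^2$ and $\mathbb P(C)=w\theta$. Thus
$$
G(C)\geqslant w(1-w)^2\theta\geqslant\frac{16}3\cdot\frac{w(1-w)}{L^2}.\tag{8}
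$$

A cut on $x_p$ has the form $C=\{2Z+y\leqslant t\}$ for an integer $t$. If $t$ is odd, then $\theta=0$. If $t=2u$, then
$$
\theta=\mathbb P(Z=u),\qquad\mathbb P(C)\geqslant(1-w)\,\mathbb P(Z\leqslant u),\qquad\mathbb P(C^c)\geqslant w\,\mathbb P(Z\geqslant u).
$$
For $u\leqslant L-1$, we have $\theta=(u+1)/L^2$ and
$$
\mathbb P(Z\leqslant u)=\frac{(u+1)(u+2)}{2L^2}\geqslant\frac{L^2\theta^2}2,\qquad\mathbb P(Z\geqslant u)\geqslant\frac12 .
$$
By the symmetry of $Z$ about $L-1$, the product of the two tails is at least $L^2\theta^2/4$ for every $u$. Hence every cut on $x_p$ has $G(C)\leqslant4w(1-w)/L^2$, which is strictly below the bound in (8).

*The limit.* Keep $v$ fixed and let $N\to\infty$ through even values. The sampled units are i.i.d. with finite support, so the finitely many empirical variance reductions converge in probability to those above. With probability tending to one, each level of the tree therefore detaches one set $\{J=j\}$ from the node containing $\{J=0\}$. On the detached sets $y=1$, and the imputation is exact.

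The remaining leaf is $\{J=0\}$, whose respondent mean converges to
$$
\frac{\frac14\cdot\frac13}{\frac14\cdot\frac13+\frac12\cdot\frac23}=\frac15 .
$$
The nonrespondents in this leaf with $y=0$, and those with $y=1$, each form a limiting fraction $1/6$ of the sample. The sampling error $E_1$ tends to zero, so in probability
$$
\widehat\mu_{tree}-\mu\ \longrightarrow\ \frac16\cdot\frac15+\frac16\Big(\frac15-1\Big)=-\frac1{10}.
$$
Since $|\widehat\mu_{tree}-\mu|\leqslant1$, the mean squared error tends to $1/100$.

Finally, choose increasing even sizes $N_v\geqslant8^{K_v}$ for which the mean squared error is within $1/v$ of $1/100$. The number $n_r$ is binomial with parameters $N_v/2$ and $1/2$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $n_r\geqslant N_v/8$ for all large $v$. Hence $2^K\log^2(n_r)\log(n_rp)/n_r\to0$ almost surely. ∎
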